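# Convergence and Complexity of Approximation for Timed Automata with Non-Vanishing Clock-Dependent Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clock-dependent probabilistic timed automaton (cdPTA), transition probabilities vary piecewise linearly with the clocks. Sproston showed that maximal reachability is undecidable for cdPTAs. He also gave one-sided bounds on optimal reachability probabilities, using a region graph of granularity $k$, and left their accuracy open. We answer this question for *stable* cdPTAs, in which no probability tends to zero inside an end component of the region graph. These include all cdPTAs whose non-zero probabilities are bounded away from zero. For a stable cdPTA with $d$ clocks, the error for maximal and minimal reachability over an unbounded horizon is $O((\log k)^{3d}/k)$. This rate is optimal up to the logarithmic factor, and without stability the bounds need not converge to the true value. We then show that approximating optimal reachability probabilities of stable cdPTAs is 2EXPTIME-complete when the number of clocks is part of the input. The main tool is a polylogarithmic crossing inequality for decision processes with registers over an ordered domain.

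## 1 Introduction

Probabilistic timed automata (PTAs) [14] add random branching to timed automata [2], and are a standard model for systems whose correctness involves both deadlines and chance. Their optimal reachability probabilities can be read off the finite region graph, and the associated decision problem is EXPTIME-complete [12, 14]. However, the probability of an event in a PTA can change with time only in jumps. Sproston [16] removed this limitation by introducing clock-dependent PTAs (cdPTAs). He proved that comparing the maximal reachability probability with a threshold is undecidable for three clocks. Exact algorithms have since been sought for restricted models with a single clock [17, 18].

For several clocks, the available method is the *clock-dependent region graph* $\mathcal A_k$ of [16]. It refines regions to width $1/k$ and lets the strategy evaluate each distribution at any corner of the current region. The resulting bound is conservative, and does not get worse when $k$ is doubled. The conclusion of [16] asks for guarantees on its distance from the true value. To our knowledge, neither the convergence of these bounds nor the computability of the value was known, even when all probabilities are bounded away from zero.

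Each transition of $\mathcal A_k$ perturbs the probabilities by $O(1/k)$. Over a bounded horizon these errors can simply be added, as is done for stochastic hybrid systems [1]. Over an unbounded horizon they can matter: a bias of $1/k$ changes the exit probabilities of a random walk on $k$ points by a constant. Accordingly, the general perturbation bounds for finite models [5, 15] grow with the number of states, which here is of order $k^d$. Nor can end components be collapsed as for PTAs. Along non-forgetful cycles [3] the valuation may drift irreversibly inside a region, so the value need not be constant on an end component.

In this paper we show that the errors nevertheless do not build up, provided that the cdPTA is *stable*: no end component of $\mathcal A_1$ uses a probability that tends to zero. We work with the model of [16] (Section 2), in which clock values are bounded and strategies need not be time-divergent. There is no restriction on the number of clocks, the total time, or the number of steps.

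- **Convergence (Section 3).** For a stable cdPTA with $d$ clocks, the error of $\mathcal A_k$ is at most $C(\log k)^{3d}/k$, for an explicit doubly exponential constant $C$. Optimal reachability probabilities are therefore computable to any precision.
- **Complexity (Section 4).** The resulting algorithm is optimal in terms of complexity classes: the approximation problem for stable cdPTAs is 2EXPTIME-complete.

The automata in the undecidability proof of [16] are stable, so exact comparison remains undecidable on this class. For comparison, the value of weighted timed games is not approximable in general [9], and known approximation algorithms assume almost-divergence [4] or a time bound [19].

The reason for convergence is that a timed automaton cannot force a strategy to perform a fine random walk. Its runs, with constraints read non-strictly, are closed under every monotone transformation of the fractional parts of event times. Rounding, the basis of digital clocks [11, 13], is one such transformation. We use the whole family to prove that a value function on the grid of width $1/k$ has only polylogarithmic expected total variation, under every strategy. The proof of this fact, which is the technical core of the paper, is in the appendix.

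## 2 Clock-Dependent Probabilistic Timed Automata

**Preliminaries.** Logarithms are to base 2. An *arena* is a Markov decision process without its probabilities. Each state has a possibly empty set of *moves*, each move has a finite non-empty set of *outcomes*, and each outcome determines a *successor* state. A *path* is a sequence of consecutive moves, with one outcome chosen for each.

An *end component* [6] is a non-empty set of states together with at least one move at each of them, such that all successors of these moves stay in the set and the resulting graph is strongly connected. A move that belongs to no end component is *transient*.

Let $0<\eta\le 1/2$. An *$\eta$-process* is a random path $s_0,s_1,\dots$ generated as follows. At each time, depending on the past and on auxiliary randomness, the process either stops or selects a move. Conditionally on everything so far, each outcome of that move has probability at least $\eta$. These probabilities are otherwise arbitrary. The part of an $\eta$-process between two stopping times is, conditionally on the past, again an $\eta$-process. The following fact is standard.

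**Lemma 1.** *In a finite arena with at most $N$ states, an $\eta$-process makes at most $N\eta^{-N}$ transient moves in expectation.*

*Proof.* Partition the states into blocks: the maximal end components and the remaining singletons. Every non-empty family of blocks contains a block all of whose transient moves have a successor outside the family. Otherwise we could choose in each block a transient move that stays in the family, and a bottom strongly connected component of the resulting graph on blocks would give an end component containing a transient move.

Removing such blocks one at a time orders the blocks so that every transient move has a successor in an earlier block. Other moves stay in their block. Hence, from any time on, with probability at least $\eta^N$ fewer than $N$ further transient moves are made. ∎

**The model.** A cdPTA $\mathcal P$ [16] has a finite set $L$ of locations, an initial location, a set $\mathcal X$ of $d\ge1$ clocks, an invariant for each location, and finitely many probabilistic edges $p=(l,g,\mathfrak p)$. Invariants and guards $g$ are conjunctions of comparisons between a clock and a natural number.

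For each valuation $v\models g$, the edge gives a distribution $\mathfrak p[v]$ on outcomes $(X,l')$, where $X$ is a set of clocks to reset and $l'$ is a location. Each probability $\mathfrak p[v](X,l')$ is a sum of continuous piecewise linear functions of single clocks, with rational coefficients and integer breakpoints. It extends continuously to the closure of $g$. Numbers are written in binary, and $|\mathcal P|$ is the length of the description.

We keep the standing assumptions of [16]:

- invariants bound every clock by some $M\in\mathbb N$;
- guards imply the invariant of their source;
- outcomes of positive probability satisfy the invariant of their target;
- from every state, some edge can be taken after some delay.

We treat a delay and the following edge as one *step*. In state $(l,v)$, a strategy picks a delay $t\ge0$ and an edge $(l,g,\mathfrak p)$ with $u=v+t\models g$. With probability $\mathfrak p[u](X,l')$ the next state is $(l',u[X:=0])$. All clocks start at 0.

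We fix a set $F$ of target locations and make them absorbing by replacing their edges with self-loops. We write $\mathbb P^{\max}_{\mathcal P}(F)$ and $\mathbb P^{\min}_{\mathcal P}(F)$ for the supremum and infimum, over all strategies, of the probability of reaching $F$.

**The clock-dependent region graph.** Two valuations lie in the same *$k$-region* if their clock values and clock differences compare in the same way with all multiples of $1/k$. The closure of a $k$-region is a simplex of diameter at most $1/k$ in the maximum norm. Its vertices are called *corners*.

The states of the finite Markov decision process $\mathcal A_k$ are pairs $(l,R)$ with $R$ a $k$-region. A move $(R',p,\alpha)$ consists of a time successor $R'$ of $R$, an edge $p=(l,g,\mathfrak p)$ with $R'\models g$, and a corner $\alpha$ of $R'$. Outcome $(X,l')$ has probability $\mathfrak p[\alpha](X,l')$ and leads to $(l',R'[X:=0])$. We keep only reachable states and outcomes of positive probability. Proposition 1 of [16] states that
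$$\mathbb P^{\max}_{\mathcal P}(F)\le \mathbb P^{\max}_{\mathcal A_k}(F),\qquad \mathbb P^{\min}_{\mathcal P}(F)\ge \mathbb P^{\min}_{\mathcal A_k}(F).\tag{1}$$

**Stability.** Let $R$ be a 1-region that satisfies the guard of $p$. Every probability of $p$ is affine on the closure of $R$, so on $R$ it is either everywhere positive or identically zero. The pair $(R,p)$ is *vanishing* if some probability is positive on $R$ but zero at a corner of $R$. The cdPTA is *stable* if no end component of $\mathcal A_1$ contains a move $(R,p,\alpha)$ with $(R,p)$ vanishing.

Stability can be checked in exponential time. It holds whenever the non-zero probabilities are bounded away from zero. It also holds whenever vanishing pairs lie on no cycle of $\mathcal A_1$. The second case covers both examples of [16] and its undecidability construction.

*Example 1.* Without stability the bounds (1) need not converge to the true value. Take one clock $x$, never reset, and locations $A$ and $B$ with invariant $x<1$. Each has one edge, with guard $0<x<1$. From the initial location $A$, the edge reaches the target with probability $x/2$ and otherwise goes to $B$. From $B$, it reaches a sink with probability $x/2$ and otherwise returns to $A$.

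Leaving $A$ at clock value $x$ wins at once with probability $x/2$, and loses at the next step with probability at least $(1-x/2)x/2\ge x/4$. Thus $\mathbb P^{\max}_{\mathcal P}(F)\le 2/3$. In $\mathcal A_k$, a strategy can remain in the region $(0,1/k)$, using corner $1/k$ in $A$ and corner $0$ in $B$. Hence $\mathbb P^{\max}_{\mathcal A_k}(F)=1$ for every $k$. ∎

## 3 Convergence of the Region Graph Approximation

**Theorem 1.** *Let $\mathcal P$ be a stable cdPTA with $d$ clocks. There is an explicit constant $C\le 2^{2^{\mathrm{poly}(|\mathcal P|)}}$ such that, for all $k\ge2$,*
$$0\le \mathbb P^{\max}_{\mathcal A_k}(F)-\mathbb P^{\max}_{\mathcal P}(F)\le C\,\frac{(\log k)^{3d}}{k},\qquad 0\le \mathbb P^{\min}_{\mathcal P}(F)-\mathbb P^{\min}_{\mathcal A_k}(F)\le C\,\frac{(\log k)^{3d}}{k}.$$

We first state the variation bound in an untimed setting, and then translate cdPTAs into that setting. The correspondence between clocks and ordered registers is known; see [7].

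**Register systems.** A *register system* $\mathcal S$ has a finite set $Q$ of control states, a set $\mathsf R$ of $n\ge2$ registers, and finitely many actions.

- Each $q\in Q$ carries a total preorder $\preceq_q$ on $\mathsf R$.
- Each action $a$ has a source $q$, a total preorder $\preceq_a$ on $\mathsf R\cup\{*\}$ extending $\preceq_q$, and a finite non-empty set of outcomes.
- Each outcome has a set of *overwritten* registers and a target $q'$. The preorder $\preceq_{q'}$ is obtained from $\preceq_a$ by putting the overwritten registers in the position of $*$.

For a linearly ordered set $K$, the arena $\mathcal S(K)$ is defined as follows. Its states, called *configurations*, are pairs $(q,x)$ where $x:\mathsf R\to K$ *respects* $\preceq_q$, meaning that $r\preceq_q r'$ implies $x_r\le x_{r'}$. A move at $(q,x)$ is a pair $(a,y)$, where $a$ has source $q$, $y\in K$, and $x$ extended by $*\mapsto y$ respects $\preceq_a$. An outcome writes $y$ into the overwritten registers and changes the control state to its target. Note that strictly ordered registers may hold equal values.

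A function $V$ from configurations to $[0,1]$ is *$\eta$-excessive* if the following holds. For every move at every configuration $s$, with successors $s_o$, there is a distribution $\mu$ on the outcomes such that all $\mu(o)\ge\eta$ and $V(s)\ge\sum_o\mu(o)V(s_o)$. Throughout we put
$$N=|Q|(3n)^n,\qquad \kappa=\eta^N.$$
Neither depends on $K$, and $N\eta^{-N}\le\kappa^{-2}$.

**Proposition 1.** *Let $|K|=k$ and let $V$ be $\eta$-excessive on $\mathcal S(K)$. Every $\eta$-process in $\mathcal S(K)$ satisfies*
$$\mathbb E\sum_t|V(s_{t+1})-V(s_t)|\;\le\;\Gamma_k:=\kappa^{-6n}\bigl(6n+\log(|Q|k^{n+1})\bigr)^{3(n-1)}.$$

The probabilities of the process need not be those that witness that $V$ is excessive. The proof is in the appendix.

**From clocks to registers.** Let $\mathsf R=\mathcal X\cup\{\mathrm{now}\}$, so that $n=d+1$. Register $c$ holds the fractional part of the time at which clock $c$ was last reset. Register $\mathrm{now}$ holds the fractional part of the current time.

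A control state is a triple $(l,\iota,\preceq)$ with $\iota:\mathcal X\to\{0,\dots,M\}$. Together with contents $x:\mathsf R\to[0,1)$, it represents the valuation
$$v(c)=\iota(c)+x_{\mathrm{now}}-x_c.$$
Call $x$ *exact* if $\preceq$ is precisely the order of its entries. For exact $x$, all comparisons of $v(c)$ and $v(c)-v(c')$ with integers are determined by the control state. Let $Q$ consist of the triples that determine a state of $\mathcal A_1$ in this way. Every state of $\mathcal A_1$ arises from some triple, so $\mathcal A_1$ has at most $N$ states.

An action is a triple $a=(j,\preceq_a,p)$, where $0\le j\le M$ and $p$ is an edge from $l$. The move $(a,y)$ represents the delay $j+y-x_{\mathrm{now}}$, after which the valuation is
$$u(c)=\iota(c)+j+y-x_c.$$
We include $a$ if, for exact $(x,y)$, the delay is non-negative and $u$ satisfies the guard. These conditions, and the 1-region $R_a$ containing $u$, depend only on $a$ and its source.

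The outcomes of $a$ are the pairs $(X,l')$ of positive probability on $R_a$. Such an outcome overwrites $X\cup\{\mathrm{now}\}$, sets $\iota$ to $0$ on $X$ and to $\iota+j$ elsewhere, and moves to $l'$. Call $a$ *vanishing* if $(R_a,p)$ is.

Exact moves represent precisely the steps of $\mathcal P$. A non-exact move is a limit of exact ones, so its valuation $u$ lies in the closure of $R_a$. Hence $\mathfrak p[u]$ is still a distribution on the outcomes of $a$. With these distributions, $\mathcal S(\{0,\frac1k,\dots,\frac{k-1}k\})$ becomes a finite Markov decision process $\mathcal D_k$. Its initial configuration $\bar s$ has $\iota=0$ and all registers $0$.

Let $\eta$ be the smaller of $1/2$ and the least positive probability that an edge takes at an integer valuation in the closure of its guard. Let $\Lambda$ be the sum of the absolute values of all slopes in $\mathcal P$, so that
$$\|\mathfrak p[u]-\mathfrak p[u']\|_1\le\Lambda\|u-u'\|_\infty.$$
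By affinity, every outcome of a non-vanishing action $a$ has probability at least $\eta$ on the whole closure of $R_a$.

Now fix a set $G$ of states of $\mathcal A_1$. A state of $\mathcal P$, $\mathcal A_k$ or $\mathcal D_k$ counts as being in $G$ if the state of $\mathcal A_1$ that it determines is in $G$. For $\mathcal D_k$, this means the state determined by the control state. Let $V_k(s)$ be the maximal probability of reaching $G$ from $s$ in $\mathcal D_k$.

**Lemma 2.** $V_k(\bar s)\le\mathbb P^{\max}_{\mathcal P}(G)$.

*Proof.* Fix a strategy of $\mathcal D_k$, a horizon $T$ and $0<\epsilon<1$. Alongside a path $\rho$ of $\mathcal D_k$, build step by step an exact path $\rho'$ with the same actions and outcomes. It takes values in $(0,1)$ and starts with all registers equal to $1/2$. This is possible because $(0,1)$ is dense and has no endpoints.

The combination $(1-\epsilon)\rho+\epsilon\rho'$ is an exact path starting from the zero valuation. So we obtain a strategy of $\mathcal P$ whose valuations are within $2\epsilon$ of those of $\rho$. The two probabilities of reaching $G$ within $T$ steps differ by at most $2\epsilon\Lambda T$. Let $\epsilon\to0$ and then $T\to\infty$. ∎

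**Lemma 3.** $\mathbb P^{\max}_{\mathcal A_k}(G)\le V_k(\bar s)+\Lambda\kappa^{-4}\Gamma_k/k$.

*Proof.* Fix a strategy of $\mathcal A_k$.

*Vanishing steps.* A corner $\alpha$ of a $k$-region is a convex combination of the corners of the enclosing 1-region. By affinity, $\mathfrak p[\alpha]$ is the same combination of their distributions, as observed in [16]. We can therefore sample an outcome by first sampling one of those corners. In this way the run projects to an $\eta$-process of $\mathcal A_1$. By stability, its vanishing moves are transient. By Lemma 1, the expected number of vanishing steps is at most $\kappa^{-2}$.

*Rounding.* Since $k$-regions form a time-abstract bisimulation [2], we can choose delays step by step so as to obtain a run of $\mathcal P$ through the same $k$-regions. Represent it by an exact path starting from $\bar s$, and apply the monotone map $\xi\mapsto\lfloor k\xi\rfloor/k$ to all its values. The result is a random path $s_0,s_1,\dots$ of $\mathcal D_k$.

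Consider one step. Let $\alpha$ be the corner used by $\mathcal A_k$, and let $\hat u$ be the valuation of the rounded move. Both are within $1/k$ of the valuation of the exact move. Hence
$$\|\mathfrak p[\alpha]-\mathfrak p[\hat u]\|_1\le\delta:=2\Lambda/k.$$

*Drift.* Let $\Delta_o$ be the change of $V_k$ under outcome $o$. The optimality equations give $\sum_o\mathfrak p[\hat u](o)\Delta_o\le0$. So the conditional expected change of $V_k$ is
$$\sum_o\mathfrak p[\alpha](o)\Delta_o\le\delta\max_o|\Delta_o|.$$
At a vanishing step we bound this by $\delta$. At any other step we bound it by $(\delta/\eta)\sum_o\mathfrak p[\alpha](o)|\Delta_o|$.

Between vanishing steps, the path is an $\eta$-process of the register system with the vanishing actions deleted, and $V_k$ is $\eta$-excessive for that system. Proposition 1 applies to each of these stretches, and their expected number is at most $1+\kappa^{-2}$. Stop the path when it reaches $G$. For every $T$,
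$$\Pr(G\text{ is reached by step }T)\le\mathbb E\,V_k(s_T)\le V_k(\bar s)+\delta\kappa^{-2}+\frac\delta\eta(1+\kappa^{-2})\Gamma_k.$$
The last two terms sum to at most $3\delta\kappa^{-3}\Gamma_k\le\Lambda\kappa^{-4}\Gamma_k/k$. ∎

*Proof of Theorem 1.* The left-hand inequalities are (1). By Lemmas 2 and 3, for every $G$ and $k\ge 2$,
$$\mathbb P^{\max}_{\mathcal A_k}(G)\le\mathbb P^{\max}_{\mathcal P}(G)+C\frac{(\log k)^{3d}}k,\qquad C=\Lambda\kappa^{-6n-4}(7n+1+\log|Q|)^{3d}.\tag{2}$$
The quantities $|Q|$, $N$, $\Lambda$ and $1/\eta$ are at most exponential in a polynomial of $|\mathcal P|$, which gives the stated bound on $C$. Taking for $G$ the states with location in $F$ proves the claim for the maximum.

For the minimum, let $G$ be the set of states of $\mathcal A_1$ that lie in an end component and have their location outside $F$. As $F$ is absorbing, these end components avoid $F$ altogether.

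By Lemma 1, the projection of a run of $\mathcal A_k$ almost surely visits an end component. Hence
$$1-\mathbb P^{\min}_{\mathcal A_k}(F)\le\mathbb P^{\max}_{\mathcal A_k}(G).$$

Conversely, once a run of $\mathcal P$ is in $G$, a strategy can keep using the regions and edges of an end component. These pairs are non-vanishing, so they have the same possible outcomes in $\mathcal P$ as in $\mathcal A_1$. The run therefore never visits $F$, and
$$\mathbb P^{\max}_{\mathcal P}(G)\le1-\mathbb P^{\min}_{\mathcal P}(F).$$
Combining the last two inequalities with (2) completes the proof. ∎

*Example 2.* The factor $1/k$ cannot be improved. The second example of [16] has one clock, never reset, and three consecutive edges with guard $x<1$ and success probabilities $x$, $1-x$ and $1-x/2$. It is stable. Its value is the maximum of $f(t)=t(1-t)(1-t/2)$, attained at $t^*=1-\sqrt3/3$.

Put $t=\lfloor kt^*\rfloor/k$. Using the corners $t+1/k$, $t$, $t$ of the region $(t,t+1/k)$, the graph $\mathcal A_k$ achieves
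$$f(t)+\frac{(1-t)(1-t/2)}k\;\ge\; f(t^*)+\frac{0.45}k-O(k^{-2}).\qquad∎$$

## 4 Complexity of Approximation

An instance of the *gap problem* consists of a stable cdPTA and rationals $a<b$ in binary. It is promised that the optimal reachability probability is at most $a$ or at least $b$, and the task is to decide which.

**Theorem 2.** *The maximal and minimal reachability probabilities of a stable cdPTA can be computed to within $\varepsilon$ in time $2^{2^{\mathrm{poly}(|\mathcal P|)}}(1/\varepsilon)^{O(d)}$. With the number of clocks part of the input, both gap problems are 2EXPTIME-complete. Hardness holds for $a=1/3$, $b=2/3$ and cdPTAs whose non-zero probabilities are all at least $1/4$.*

*Proof.* We have $(\log k)^{3d}\le(6d)^{3d}\sqrt k$. So by Theorem 1, any $k\ge\max\{2,(C(6d)^{3d}/\varepsilon)^2\}$ gives error at most $\varepsilon$. The graph $\mathcal A_k$ has size $2^{\mathrm{poly}(|\mathcal P|)}k^{O(d)}$ and is solved by linear programming. This proves the upper bounds.

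For hardness we simulate an interactive proof. The exponentially many bits of its memory are stored in clocks and read by sampling.

*The source problem.* Goldwasser, Kalai and Rothblum [8] proved that every language in P has a bounded-error public-coin interactive proof whose verifier uses polynomial time and logarithmic space. Sequential repetition reduces the error to $1/10$.

Apply this to a language in 2EXPTIME, padded to doubly exponential length. The symbols of the padded input can be computed from the original input and the head position. For each input we obtain, in polynomial time, a number $r$ polynomial in its length and a Turing machine with nondeterministic and coin-tossing steps, with these properties:

- it uses at most $2^r$ bits of memory and halts within $2^{2^r}$ steps;
- its maximal acceptance probability is at least $9/10$ if the input is in the language, and at most $1/10$ otherwise.

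Here nondeterministic choices may depend on all earlier coins. We may assume that $r$ is large.

*Programs.* Consider flowchart programs over Boolean variables and real *cells* with values in $[0,1)$, all initially $0$. A program can set and test Booleans, branch nondeterministically, toss a fair coin, accept and reject. It has two further instructions:

- $\mathsf{guess}(x)$ gives cell $x$ a value chosen by the strategy;
- $\mathsf{toss}(x)$ returns heads with probability $1/4+x/2$, and leaves $x$ unchanged.

Such a program translates into a cdPTA of polynomial size, with one clock per variable and a reference clock $z$. All clocks are bounded by 1. Between instructions $z=0$, and each clock holds the value of its variable. A Boolean is true if its clock is positive. Tests, branches, tosses and assignments of false are performed under the invariant $z\le0$.

The instruction $\mathsf{guess}(x)$ takes one time unit and uses the wrapping technique of [10]. It has two locations, joined by an edge that resets $x$ at any time. In both locations, self-loops reset each clock other than $z$ when it reaches 1. The exit edge requires $z=1$ and all other clocks below 1, and resets $z$. All other variables regain their values, and $x$ can end with any value in $[0,1)$.

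To set a Boolean to true, we guess it and reject if the result is $0$. Every instruction finishes after boundedly many edges. All non-zero probabilities are at least $1/4$, so the cdPTA is stable.

*A hierarchy of memories.* Let $w_j=4r\cdot2^j$ for $0\le j\le r$. We implement a bit array $\mathrm{Mem}_j$ of length $32w_j$, with procedures for reading and writing a bit. Addresses have $O(r)$ bits. Each level has its own Booleans for addresses, loop indices and return points. The array $\mathrm{Mem}_0$ consists of Booleans.

For $j\ge1$, put $w=w_j$. The array $\mathrm{Mem}_j$ consists of 32 cells, each holding a $w$-bit word. Cell $x$ *holds* the word $A\in\{0,\dots,2^w-1\}$ if $|2^wx-A|\le1/4$. The procedures of level $j$ use the $16w$ bits of $\mathrm{Mem}_{j-1}$ as scratch space.

To *estimate* $x$, perform $\mathsf{toss}(x)$ exactly $2^{3w}$ times, count the number $H$ of heads, and put $\hat x=2H/2^{3w}-1/2$. The two counters, a word and the arithmetic below fit in the scratch space. Call the estimate *accurate* if $|\hat x-x|\le2^{-w}/8$. By Hoeffding's inequality, it is inaccurate with probability at most $2\exp(-2^w/128)$.

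To read a bit, estimate the relevant cell and round $2^w\hat x$ to the nearest integer. To write a bit, proceed as follows:

1. Read the word and change the bit, obtaining $A'$.
2. Perform $\mathsf{guess}(x)$ and estimate $x$ again.
3. Reject unless $|2^w\hat x-A'|\le1/8$.

Suppose that all estimates are accurate. Then reading returns the word held, since $1/4+1/8<1/2$. The guess $x=2^{-w}A'$ passes the test, and every guess that passes it holds $A'$. By induction on $j$, all memories behave correctly unless the program rejects at a guess, and a strategy can avoid such rejections.

*The simulation.* Run the machine with its tape in $\mathrm{Mem}_r$. The program has polynomial size. An access to $\mathrm{Mem}_j$ makes at most two estimates and $O(w_j2^{3w_j})\le2^{4w_j}$ accesses to $\mathrm{Mem}_{j-1}$. The machine makes at most $2^{w_r}$ accesses to $\mathrm{Mem}_r$. Since $w_1+\dots+w_r\le2w_r$, a correct execution makes at most $2^{10w_r}$ estimates in total.

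Attach to each estimate, when it starts, a fresh sequence of independent tosses of the appropriate length and bias. Under every strategy, the probability that one of the first $2^{10w_r}$ such sequences is inaccurate is at most
$$2^{40r2^r+1}\exp(-2^{4r}/128)\le1/10.$$
Outside this event, the program either simulates the machine faithfully to its end or rejects. The coins of the machine are fresh fair coins, so the additional tosses are of no help to the strategy.

On positive instances, some strategy therefore accepts with probability at least $8/10$. On negative instances, every strategy rejects with probability at least $8/10$. Taking the accepting location as target gives hardness for the maximum. Taking the rejecting location gives hardness for the minimum. ∎

Since EXPTIME differs from 2EXPTIME, the constant $C$ in Theorem 1 cannot be replaced by $2^{\mathrm{poly}(|\mathcal P|)}$.

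## 5 Conclusion

For stable cdPTAs, the clock-dependent region graph converges at rate $1/k$ up to logarithmic factors, and it solves the 2EXPTIME-complete approximation problem within that class. Convergence can fail only if some probability tends to zero inside an end component. We do not know whether the logarithmic factor is needed, and our hardness proof leaves open the complexity for a fixed number of clocks. Two-player games would need a new idea, because their value functions are not excessive for the moves of both players.

## A Proof of Proposition 1

### A.1 Preliminaries

We recall the usual description of almost-sure reachability. For a state $\zeta$ of a finite arena, let $W(\zeta)$ be the largest set $W$ with the following property: from each state of $W$ there is a path to $\zeta$ whose moves have all their successors in $W$. A move is *$\zeta$-safe* if all its successors lie in $W(\zeta)$, and a path is $\zeta$-safe if all its moves are.

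Two facts follow directly from the definition. A state with a $\zeta$-safe move lies in $W(\zeta)$. Also, $b\in W(\zeta)$ implies $W(b)\subseteq W(\zeta)$, which we call *transitivity*.

**Lemma 4.** *In a finite arena with at most $N$ states, an $\eta$-process starting outside $W(\zeta)$ avoids $W(\zeta)$ forever with probability at least $\eta^N$.*

*Proof.* Let $U_0$ be the set of all states. Let $U_{j+1}$ consist of the states of $U_j$ that have a path to $\zeta$ whose moves have all their successors in $U_j$. These sets decrease to $W(\zeta)$. Give rank $j$ to the states of $U_j\setminus U_{j+1}$, so that all ranks are below $N$.

A move at a state of rank $j$ either has a successor of smaller rank, or has only successors of rank $j$. By induction on $j$, a process starting at rank $j$ avoids $W(\zeta)$ with probability at least $\eta^j$. ∎

From now on $K=\{1,\dots,k\}$, and $V$ is a fixed $\eta$-excessive function. A step *crosses* $\lambda$ if $\lambda$ lies strictly between the values of $V$ before and after it. We prove the following inequality. Doob's upcrossing inequality would give a bound of order $1/\gamma$, and only for supermartingales.

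**Proposition 2.** *Let $\lambda\in[0,1]$ and $\gamma>0$ satisfy $|V(s)-\lambda|\ge\gamma$ for all configurations $s$. Put $\beta=3+\log(k/\gamma)$. Then every $\eta$-process crosses $\lambda$ at most $\kappa^{-6n}\beta^{3(n-1)}$ times in expectation.*

### A.2 Lanes

Partition $K$ into intervals $I_1<\dots<I_m$, called *lanes*, where $m\le n$. A configuration is *full* if every lane contains the value of some register.

Let $B_m$ be the supremum of the expected number of crossings of $\lambda$, over all partitions into $m$ lanes and all $\eta$-processes that make moves only from full configurations. Put $B_m=0$ if $m>k$. With one lane every configuration is full, so we must bound $B_1$. We use downward induction on $m$.

A non-decreasing map of values sends configurations, moves and paths to configurations, moves and paths, preserving actions and outcomes. In particular, the map $\pi:K\to\{1,\dots,m\}$ sending a value to its lane projects our process to an $\eta$-process of $\mathcal S(\{1,\dots,m\})$. Delete from that arena all moves at non-full configurations. It has at most $N$ states, so by Lemma 1 the projection makes at most $\kappa^{-2}$ transient moves in expectation. Between these moves it stays in a single maximal end component.

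Fix such an end component $E$. Let $\mathcal T$ be the arena of those configurations and moves of $\mathcal S(K)$ that project into $E$. All its configurations are full. In the rest of this subsection and in the next two, paths and the sets $W(\cdot)$ refer to $\mathcal T$. We use three closure properties.

**(C1)** A *lane map* is a non-decreasing map $h:K\to K$ with $h(I_i)\subseteq I_i$ for all $i$. It maps $\mathcal T$ into itself. Hence $h(W(\zeta))\subseteq W(h(\zeta))$.

**(C2)** If two paths have the same projection, including actions and outcomes, then their pointwise maximum and minimum are paths with that projection.

**(C3)** If $s$ is in $\mathcal T$, every path of $E$ from $\pi(s)$ lifts to a path from $s$ that uses only values stored in $s$.

The first two hold because all constraints are non-strict comparisons. For (C3), consider one move $(a,j)$ of $E$. The values $y$ admissible for $a$ at $s$ form a non-empty interval. Its lower bound, if there is one, is a stored value in a lane at most $j$. Its upper bound, if there is one, is a stored value in a lane at least $j$. Take any stored value in $I_j$ and replace it by the nearest admissible value. The result is stored and lies in $I_j$.

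**Lemma 5.** *Let $\zeta$ be a configuration of $\mathcal T$.*

1. *If $s\in W(\zeta)$, then $V(s)\ge V(\zeta)$.*
2. *If there is a $\zeta$-safe path from $b\in W(\zeta)$ to $u$, then $V(b)-V(\zeta)\ge\kappa\,(V(u)-V(\zeta))$.*
3. *An $\eta$-process in $\mathcal T$ starting at $s\notin W(\zeta)$ avoids $W(\zeta)$ forever with probability at least $\kappa$.*

*Proof.* (1) Take a configuration minimising $V$ over $W(\zeta)$. By excessiveness, all successors of a safe move at a minimiser are minimisers. Following a safe path shows that $\zeta$ is a minimiser.

(2) Let $K'$ be the set of at most $3n$ values stored in $b$, $u$ and $\zeta$. It meets every lane, so there is a lane map $h$ with image $K'$ that fixes $K'$. By (C1), the image of the path is a $\zeta$-safe path from $b$ to $u$. It visits at most $N$ distinct configurations, so after deleting cycles it has fewer than $N$ steps. For each step from $s$ to $s'$, excessiveness and (1) give $V(s)-V(\zeta)\ge\eta\,(V(s')-V(\zeta))$.

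(3) Define $K'$ and $h$ in the same way from $s$ and $\zeta$. Let $W'$ be the set $W(\zeta)$ computed in the part of $\mathcal T$ that uses only values in $K'$. Then $h(W(\zeta))\subseteq W'\subseteq W(\zeta)$. The image of the process starts at $s\notin W'$. By Lemma 4 it avoids $W'$ with probability at least $\kappa$, and in that case the process itself avoids $W(\zeta)$. ∎

### A.3 Flat configurations and sweeps

Let $Z=I_1\times\dots\times I_m$. For a state $e$ of $E$ and $z\in Z$, let $(e,z)$ be the image of $e$ under the map $i\mapsto z_i$. We call such configurations *flat*: all registers in lane $i$ hold the same value $z_i$.

For fixed $z$, the image of $E$ is an end component of $\mathcal T$. By transitivity and Lemma 5(1), neither $W((e,z))$ nor $V((e,z))$ depends on $e$. We write them as $W(z)$ and $Y(z)$.

Write $z\to z'$ if there is a path from $(e,z)$ to $(e',z')$ for some, equivalently all, $e$ and $e'$. This relation is a preorder. The next lemma shows that any possible movement between flat configurations can be made almost surely, and separately in each lane.

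**Lemma 6.** *Let $z,\zeta\in Z$. Suppose that for each $i$ there is $z^{(i)}$ such that $z\to z^{(i)}$ and $\zeta_i$ lies between $z_i$ and $z^{(i)}_i$, inclusive. Then $W(z)\subseteq W(\zeta)$, and hence $z\to\zeta$. In particular, $z\to\zeta$ implies $W(z)\subseteq W(\zeta)$ and $Y(z)\ge Y(\zeta)$.*

*Proof.* By transitivity we may change one coordinate at a time. So let $w,w'\in Z$ differ only in coordinate $i$, with $w_i=z_i$ and $w'_i=\zeta_i$. Assume $z_i<\zeta_i$; the other case is symmetric, with minima in place of maxima.

Consider the lane map that is constantly $w_j$ on each lane $j\ne i$, and on lane $i$ sends values below $\zeta_i$ to $z_i$ and all others to $\zeta_i$. It turns a path witnessing $z\to z^{(i)}$ into a path $\rho$ from some $(e,w)$ to some $(e',w')$.

Let $U$ be the set of configurations of $\mathcal T$ with all values in $\{w_1,\dots,w_m,\zeta_i\}$, and let $s\in U$. By (C3), using only these values, we can go from $s$ to a configuration $s'$ with $\pi(s')=e$, and then follow a lift $\rho'$ of $\pi(\rho)$.

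Now $(e,w)$ is the least element of $U$ projecting to $e$, and $(e',w')$ is the greatest element projecting to $e'$. So by (C2), $\max(\rho,\rho')$ is a path from $s'$ to $(e',w')$. All moves used have all their successors in $U$. Hence $U\subseteq W(w')$, and $W(w)\subseteq W(w')$ follows by transitivity. The inequality for $Y$ is Lemma 5(1). ∎

A process need never visit a flat configuration. We therefore construct flat configurations near it. Let $J_i(s)$ be the smallest interval of $K$ containing all values of $s$ in lane $i$. For a path $s_0,s_1,\dots$, put
$$J_i^t=J_i(s_0)\cap\dots\cap J_i(s_t).$$
The *sweep* from $s_0$ is the part of the path up to the first time $T$ at which $|J_i^T|\le1$ for all $i$. If there is no such time, the sweep is the whole path and is *incomplete*.

**Lemma 7.** *To each complete sweep $s_0,\dots,s_T$ one can assign a point $z\in Z$ with the following properties.*

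1. *There is a path from $s_0$ to $(\pi(s_T),z)$ with the same actions and outcomes as the sweep. Each of its moves is determined by the sweep up to the corresponding move, whether or not the sweep is later completed.*
2. *There is a path from $(\pi(s_0),z)$ to $s_T$. If $\zeta\in Z$, $s_0\in W(\zeta)$ and the sweep is $\zeta$-safe, then this path is $\zeta$-safe and starts in $W(\zeta)$.*

*Proof.* Let $c_t$ be the lane map sending each value in lane $i$ to the nearest point of $J_i(s_t)$. Put $H_t=c_0\circ\dots\circ c_t$. By induction on $t$, the map $H_t$ acts on lane $i$ as the nearest-point map onto $J_i^t$ if this set is non-empty, and as a constant otherwise. So $H_T$ is constant on lane $i$; call its value $z_i$. The images of the maps $H_t$ decrease with $t$. Hence $z_i\in J_i^t$ whenever $t\le T$ and $J_i^t\neq\emptyset$.

(1) Apply $H_t$ to the move made at time $t$. The resulting step leads from $H_t(s_t)$ to $H_t(s_{t+1})$. This equals $H_{t+1}(s_{t+1})$, because $c_{t+1}$ fixes $s_{t+1}$. These steps form a path from $H_0(s_0)=s_0$ to $H_T(s_T)=(\pi(s_T),z)$.

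(2) Let $g_t$ send $J_i^t$ to $z_i$, for each $i$, and fix all other values. This is a lane map. Apply it to the move made at time $t$. A value stored in $s_{t+1}$ lies in $J_i^t$ exactly when it lies in $J_i^{t+1}$, so $g_t(s_{t+1})=g_{t+1}(s_{t+1})$. We obtain a path from $g_0(s_0)=(\pi(s_0),z)$ to $g_T(s_T)=s_T$.

Under the additional hypothesis, $s_T\in W(\zeta)$. Thus $z\to\zeta$, and the path starts in $W(\zeta)$ by Lemma 6.

It remains to check safety. Coordinate $i$ of $g_t(\zeta)$ is either $\zeta_i$ or $z_i$. Take the lane map that is constantly $\zeta_i$ on lanes of the first kind and the identity on the others. Applied to a path witnessing $z\to\zeta$, it shows that $g_t(\zeta)\to\zeta$. By (C1) and Lemma 6,
$$g_t(W(\zeta))\subseteq W(g_t(\zeta))\subseteq W(\zeta).$$
So $g_t$ sends $\zeta$-safe moves to $\zeta$-safe moves. ∎

The induction hypothesis enters only through the next lemma.

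**Lemma 8.** *Let $m<n$ and $B_{m+1}<\infty$. A sweep of an $\eta$-process in $\mathcal T$, complete or not, contains at most $\sigma:=(2B_{m+1}+1)\beta$ crossings in expectation.*

*Proof.* For consecutive values $\theta,\theta+1$ in a lane $I_i$, let $T_\theta$ be the first time at which $\{\theta,\theta+1\}\not\subseteq J_i(s_t)$. The sweep ends at time $\max_\theta T_\theta$.

Before time $T_\theta$, all configurations are full for the partition into $m+1$ lanes obtained by cutting $I_i$ after $\theta$. So from any stopping time, the expected number of further crossings up to $T_\theta$ is at most $B_{m+1}$.

Let $X_\theta$ be the number of crossings up to $T_\theta$, and put $a=\lfloor2B_{m+1}\rfloor+1$. Markov's inequality, applied afresh after every $a$ crossings, gives $\Pr(X_\theta\ge ja)\le2^{-j}$. There are fewer than $k$ choices of $\theta$, so
$$\mathbb E\max_\theta X_\theta\le a\sum_{j\ge0}\min(1,k2^{-j})\le a(3+\log k)\le\sigma.\qquad∎$$

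### A.4 Counting crossings in an end component

**Lemma 9.** *Under the hypotheses of Lemma 8, an $\eta$-process in $\mathcal T$ makes at most $7n^2\kappa^{-3}\beta^2\sigma$ crossings in expectation.*

*Proof.* Put $\mu_0=\lambda$, and $\mu_j=\lambda-\gamma(1+\kappa)^j$ for $j\ge1$. The *level* of $b\in Z$ is the least $j$ with $Y(b)\ge\mu_j$. Since $\log(1+\kappa)\ge\kappa$, at most $2+\kappa^{-1}\log(1/\gamma)\le\beta/\kappa$ levels occur. For $b$ of level $j$, let
$$A(b)=\{z\in Z: b\to z\text{ and }Y(z)\ge\mu_j\}.$$
This set contains $b$.

A *centre* of $A(b)$ is a point $\zeta\in A(b)$ such that each of the $2m$ sets
$$\{z\in A(b):z_i\le\zeta_i\},\qquad\{z\in A(b):z_i\ge\zeta_i\}\qquad(1\le i\le m)$$
has at least $|A(b)|/(2m)$ elements. Each of these requirements is violated by fewer than $|A(b)|/(2m)$ points, as one sees by considering an extreme violator. So a centre exists.

*Phases.* We maintain an *anchor* $b\in Z$ such that the current configuration can be reached by a path from a flat configuration $(e,b)$. The first anchor is the point given by Lemma 7 for an initial sweep. The rest of the process is divided into phases. A phase with anchor $b$ fixes a centre $\zeta$ of $A(b)$ and consists of three parts:

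- (i) the moves made before the first move that is not $\zeta$-safe;
- (ii) that unsafe move;
- (iii) a sweep, whose point $b'$ becomes the next anchor.

A phase may be cut short because the process stops, or it may last forever. In either case it is the last phase. Otherwise Lemma 7(1) gives $b\to b'$, and Lemma 7(2) shows that $b'$ is a valid anchor. By Lemma 6, the level of the anchor never decreases. While the level stays the same, $A(b')\subseteq A(b)$.

*A phase contains at most $2\sigma+1$ crossings in expectation.* Parts (ii) and (iii) contribute at most $1+\sigma$. Suppose that part (i) contains a move, so that all its configurations lie in $W(\zeta)$.

If $b$ has level $0$, then $V\ge Y(\zeta)\ge\lambda$ throughout part (i), and there is no crossing.

Suppose that $b$ has level $j\ge1$, and put $g=\gamma(1+\kappa)^{j-1}$. Then
$$Y(b)\le\lambda-g,\qquad Y(\zeta)\ge\lambda-(1+\kappa)g,$$
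where for $j=1$ the first inequality uses the hypothesis on $\gamma$. Consider the sweep that starts at the beginning of the phase. Suppose that it is completed within part (i), with point $z$. Then $b\to z$, so $Y(z)\le Y(b)$.

Let $u$ be any configuration of part (i) from the end of this sweep onwards. By Lemma 7(2), there is a $\zeta$-safe path from a configuration $(e,z)\in W(\zeta)$ to $u$. Lemma 5(2) gives
$$\kappa V(u)\le Y(b)-(1-\kappa)Y(\zeta)\le\kappa\lambda-\kappa^2g,$$
so $V(u)<\lambda$. Hence all crossings of part (i) occur during that one sweep. By Lemma 8, their expected number is at most $\sigma$.

*A phase succeeds with probability at least $\eta\kappa$.* Call a phase *successful* if it is the last one or if $b'\not\to\zeta$. If the unsafe move is made, then with probability at least $\eta$ it leads outside $W(\zeta)$.

The path that Lemma 7(1) builds from part (iii) is an $\eta$-process starting at that successor. By Lemma 5(3), it avoids $W(\zeta)$ with probability at least $\kappa$. In that event, either the sweep is incomplete, or some $(e,b')$ lies outside $W(\zeta)$. In the latter case $b'\not\to\zeta$ by Lemma 6.

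*There are few successful phases.* Suppose that $b'\not\to\zeta$. By Lemma 6, there is a coordinate $i$ such that $b'_i\ne\zeta_i$ and every $z$ with $b'\to z$ has $z_i$ strictly on the same side of $\zeta_i$ as $b'_i$. If $b'$ has the same level as $b$, the choice of $\zeta$ gives
$$|A(b')|\le\Bigl(1-\frac1{2m}\Bigr)|A(b)|.$$
Since $1\le|A(b)|\le k^m$, each level has at most $1+2m^2\ln k\le2n^2\beta$ successful phases. So there are at most $2n^2\beta^2/\kappa$ successful phases in all.

The estimates for a phase hold conditionally on its past. The expected number of phases is therefore at most $2n^2\beta^2/(\eta\kappa^2)\le2n^2\kappa^{-3}\beta^2$. Including the initial sweep, the expected number of crossings is at most
$$\sigma+(2\sigma+1)\cdot2n^2\kappa^{-3}\beta^2\le7n^2\kappa^{-3}\beta^2\sigma.\qquad∎$$

### A.5 From crossings to total variation

*Proof of Proposition 2.* A process counted by $B_m$ makes at most $\kappa^{-2}$ moves with transient projection in expectation. It therefore has at most $2\kappa^{-2}$ stays in end components in expectation.

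If $m=n$, each lane of a full configuration holds exactly one register, so all full configurations are flat. By Lemma 6, $V$ is non-increasing during a stay, which thus contains at most one crossing. Hence $B_n\le3\kappa^{-2}$, and $2B_n+1\le\kappa^{-6}$.

If $m<n$, Lemma 9 gives
$$B_m\le\kappa^{-2}+14n^2\kappa^{-5}\beta^3(2B_{m+1}+1).$$
As $\kappa^{-1}\ge2^N\ge31n^2$, it follows that $2B_m+1\le\kappa^{-6}\beta^3(2B_{m+1}+1)$. By downward induction, $B_1\le\kappa^{-6n}\beta^{3(n-1)}$. ∎

*Proof of Proposition 1.* The total variation of $V$ along a path is the integral, over $\lambda\in[0,1]$, of the number of crossings of $\lambda$. Let $\gamma(\lambda)$ be the distance from $\lambda$ to the range of $V$, and put $D=3(n-1)$. By Proposition 2, the expected total variation is at most
$$\kappa^{-6n}\int_0^1\bigl(3+\log(k/\gamma(\lambda))\bigr)^D\,d\lambda.$$

The range of $V$ has at most $S=|Q|k^n$ points. So the function
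$$\phi(\lambda)=\max\Bigl\{0,\log\frac1{2S\gamma(\lambda)}\Bigr\}$$
exceeds $t\ge0$ on a set of measure at most $2^{-t}$. It follows that $\int_0^1\phi^D\le D!/(\ln2)^D\le(2D)^D$.

The integrand above is at most $(4+\log(kS)+\phi(\lambda))^D$. By Minkowski's inequality, its integral is at most
$$(4+\log(kS)+2D)^D\le\bigl(6n+\log(|Q|k^{n+1})\bigr)^D.\qquad∎$$
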